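# A shorter proof for clique partitioning of interval graphs with value-polymatroidal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijswijt, Jost and Queyranne proved that an interval graph on $n$ vertices can be partitioned into cliques at minimum cost in time $O(n^3)$, provided that the cost function is value-polymatroidal and given by a value oracle. We give a shorter, self-contained proof. Their recursion is derived from one extremal choice and the move of one vertex, with no iterated exchange and no reference to maximal cliques. The simplification concerns the argument only, as the algorithm is theirs. Separately, we show that every deterministic algorithm for this oracle problem makes $\Omega(n^3)$ oracle calls in the worst case.

**Keywords:** Partition into cliques; Interval graphs; Value-polymatroidal functions; Dynamic programming; Oracle complexity.

## 1 Introduction

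Consider a graph $G=(V,E)$ with $n$ vertices and a function $f:2^V\to\mathbb R$. A ***clique*** is a non-empty set of pairwise adjacent vertices. The members of a partition into cliques are called its ***batches***, and the ***cost*** of the partition is the sum of $f$ over its batches. For $U\subseteq V$ we put

$$(1)\qquad F(U):=\min\Big\{\sum_{K\in\mathcal Q}f(K)\ :\ \mathcal Q\text{ is a partition of }U\text{ into cliques}\Big\},$$

so that $F(\emptyset)=0$. A partition attaining this minimum is ***optimal***. We study the following problem from [7].

**[PCliqW]**
**INPUT:** A graph $G=(V,E)$ and an oracle that evaluates $f$ on any clique in constant time.
**OUTPUT:** An optimal partition of $V$ into cliques.

For interval graphs, the problem was first solved when a batch costs the largest weight of its vertices [1, 5, 6]. Gijswijt, Jost and Queyranne [7, Theorem 5.1] extended the dynamic program of [6] to all value-polymatroidal costs, with running time $O(n^3)$. Cardinal and Dumeunier [3] observed that the same argument covers certain decreasing costs, and Correa and Megow [4] studied batches of bounded size. We know of no proof of the general theorem other than that of [7].

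That proof goes through maximal cliques. A most expensive batch is enlarged by repeated exchanges until it is maximal (Proposition 2.2 there). This is applied to each subproblem (Lemma 5.2), and then combined with the description of the maximal cliques of an interval graph to give a recursion (Lemma 5.3).

We replace this chain by one direct argument. We choose the batch extremally among *all* optimal partitions, so a single exchange suffices and no invariant has to be maintained. We then cut the line at the first right endpoint of this batch, so maximal cliques need be neither constructed nor described. The exchange and the recursion are due to [7], and extremal choice is a standard device. The original proof is already short, and what we offer is a more direct form of it rather than a new method.

Section 2 recalls the class of costs, and section 3 contains the entire proof. Section 4, on which the proof does not depend, explains why we keep the cubic algorithm: no deterministic algorithm for interval graphs and all value-polymatroidal costs can manage with $o(n^3)$ oracle calls. To our knowledge this bound is new.

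## 2 Value-polymatroidal costs

We write $S+u$ for $S\cup\{u\}$ and $S-u$ for $S\setminus\{u\}$. Following [7], we call $f$ ***value-polymatroidal*** if $f(\emptyset)=0$, $f$ is non-decreasing under inclusion, and

$$(2)\qquad f(S+u)+f(T)\le f(S)+f(T+u)\qquad\text{whenever } f(S)\ge f(T)\text{ and }u\in V\setminus(S\cup T).$$

In words, a vertex is at least as cheap to add to the more expensive of two sets. Examples from [7] include the maximum of non-negative vertex weights, and non-decreasing concave functions of $|S|$ that vanish at $0$. We use nothing beyond the definition.

## 3 Partition into cliques in interval graphs

An ***interval graph*** is the intersection graph of a finite family of closed real intervals. We identify the vertices with the intervals. If the family is not supplied, it can be computed from the graph in linear time [2].

A point $z$ splits any $U\subseteq V$ into three parts: the set $U_{<z}$ of intervals lying entirely to its left, the set $U_z$ of those containing it, and the set $U_{>z}$ of those lying entirely to its right.

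**Theorem 3.1** [7] *If $G$ is an interval graph and $f$ is value-polymatroidal, then [PCliqW] can be solved in time $O(n^3)$.*

**Proof** We claim that every non-empty $U\subseteq V$ satisfies

$$(3)\qquad F(U)=\min_z\ \{F(U_{<z})+f(U_z)+F(U_{>z})\},$$

where $z$ ranges over the right endpoints of the members of $U$. Each term is the cost of a partition of $U$ into cliques, so it suffices to find a term that is at most $F(U)$.

Among all batches of all optimal partitions of $U$, choose $K$ with $(f(K),|K|)$ lexicographically largest, and fix an optimal partition containing $K$. Let $z$ be the smallest right endpoint in $K$. Every member of $K$ meets an interval ending at $z$ and ends no earlier, so $K\subseteq U_z$. If some $v\in U_z$ lay in another batch $T$, then $f(K)\ge f(T)\ge f(T-v)$, and (2) would give

$$f(K+v)+f(T-v)\le f(K)+f(T).$$

Moving $v$ to $K$, and dropping $T-v$ if it is empty, would yield an optimal partition with the batch $K+v$, contrary to the choice of $K$. Hence $K=U_z$. Every other batch, being a clique, lies within $U_{<z}$ or within $U_{>z}$. So $F(U)\ge F(U_{<z})+f(U_z)+F(U_{>z})$, which proves (3).

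To evaluate (3), replace the endpoints by their ranks $1,\dots,2n$, placing left endpoints first in case of ties. For integers $0\le i<j\le 2n+1$, let $V(i,j)$ consist of the intervals lying strictly between $i$ and $j$. If $U=V(i,j)$, then in (3) we have $U_{<z}=V(i,z)$ and $U_{>z}=V(z,j)$. We can therefore compute the $O(n^2)$ values $F(V(i,j))$ in order of increasing $j-i$. Each takes one sweep of $z$ and time $O(n)$. This includes forming the queries, since an interval enters and leaves $U_z$ at most once. Following the minimizers from $V(0,2n+1)=V$ gives an optimal partition. □

## 4 A lower bound on the number of oracle calls

The exchange above used only that $z$ is common to the members of $K$. So, for value-polymatroidal $f$ and any interval representation, it also shows the following.

(4) Every non-empty $U\subseteq V$ has an optimal partition with a most expensive batch $K$ such that $K=U_z$ for each common point $z$ of $K$.

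We use (4) to build an instance in which $\Omega(n^3)$ cliques occur in optimal partitions, and in which the cost of any one of them can be lowered on its own. The last step is the usual argument by an unqueried set; see for instance [8].

**Theorem 4.1** *For each even $m\ge2$ there is an interval graph on $n=6m+2$ vertices with the following property. Any deterministic algorithm solving [PCliqW] on this graph for all value-polymatroidal $f$ makes at least $m^3/2-n$ oracle calls in the worst case.*

**Proof** Put $N=200m$. Take the following intervals, where $s=1,\dots,m$. All the weights $w$ are odd.

| vertex | interval | weight $w$ |
|---|---|---|
| $a_s$ | $[\frac12-s,\frac12]$ | $3$ |
| $c_s$ | $[-\frac12,s]$ | $1$ |
| $d_s$ | $[-m,s-\frac12]$ | $3$ |
| $p_s$ | $\{-s\}$ | $2s+1$ |
| $r_s$ | $\{s\}$ | $N+2s+1$ |
| $b_s$ | $\{\frac1{2s}\}$ | $2N+1$ |
| $g$ | $[-m,-1]$ | $3N+1$ |
| $h$ | $[1,m]$ | $4N+1$ |

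*The cost function.* Let

$$x=(1,\ N+1,\ 2N,\ 3N+3m+2,\ 5N+4m+3),\quad \sigma=(0,1,2,6,9),\quad \kappa=(5,7,2,2,2).$$

Choose a strictly concave $\varphi:\mathbb Z\to\mathbb R$ with $\varphi(0)=0$ and

$$(5)\qquad \varphi(x_\ell+t)=\varphi(x_\ell)-N\sigma_\ell\,t-\kappa_\ell\,t^2\qquad(|t|\le4m,\ \ell=1,\dots,5).$$

Such a function exists. The five ranges are disjoint, and on the $\ell$-th range the prescribed differences $\varphi(y+1)-\varphi(y)$ decrease strictly and stay within $56m$ of $-N\sigma_\ell$. Since $N>112m$, they extend to a strictly decreasing real sequence indexed by $\mathbb Z$.

Let $\delta$ assign distinct powers of $2$ to the vertices, extend $w$ and $\delta$ additively to sets, and put

$$(6)\qquad f(S):=M\,w(S)+\varphi(w(S))+\varepsilon(-1)^{|S|}\delta(S).$$

Here $M$ is so large that $My+\varphi(y)$ increases strictly for $0\le y\le w(V)$. We take $\varepsilon>0$ so small that $w(S)>w(T)$ implies both $f(S)>f(T)$ and strict inequality in (2). Strict concavity makes this possible.

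If $S\ne T$ have equal weight, then $|S|\equiv|T|\pmod 2$ because all weights are odd. Hence $f(S)\neq f(T)$, and

$$f(S+u)-f(T+u)=-(f(S)-f(T))\qquad\text{for }u\notin S\cup T.$$

Thus $f$ is injective and strictly increasing, and (2) is strict whenever $f(S)>f(T)$. It follows that $f$ is value-polymatroidal, and that it remains so when its value on one non-empty set is lowered by a sufficiently small amount.

*The candidate partitions.* The vertices of types $a,c,d,p$ contribute at most $10m$ to the weight of any clique. Among the other vertices, the only edges join $h$ to the $r_s$. So the cliques fall into four classes of decreasing cost: those containing $h$, those containing $g$, those containing some $b_s$, and the rest.

A clique containing $h$ has a common point $j\in\{1,\dots,m\}$, obtained by rounding any common point down. Likewise, rounding up, a clique containing $g$ has a common point $-i$ with $i\in\{1,\dots,m\}$. Apply (4) three times, each time removing the batch found. We obtain an optimal partition that has, for some $i,j,k\in\{1,\dots,m\}$, the batches

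$$\begin{aligned}
R&=\{h,r_j\}\cup\{c_s:s\ge j\}\cup\{d_s:s>j\}, & w(R)&=x_5-2j,\\
L&=\{g,p_i\}\cup\{a_s:s>i\}\cup\{d_s:s\le j\}, & w(L)&=x_4+3j-i,\\
K_{ijk}&=\{b_k\}\cup\{a_s:s\le i\}\cup\{c_s:s<j\}, & w(K_{ijk})&=x_3+3i+j.
\end{aligned}$$

The remaining vertices are distinct points, so they form singleton batches. For every triple $(i,j,k)$ this description defines a partition $\mathcal Q_{ijk}$ into cliques.

*Their costs.* The first term of (6) contributes $Mw(V)$ to the cost of every partition. Up to a constant independent of $i,j,k$, the second term contributes

$$\varphi(w(K_{ijk}))+\varphi(w(L))+\varphi(w(R))-\varphi(x_1+2i)-\varphi(x_2+2j)$$

to the cost of $\mathcal Q_{ijk}$. By (5) this is constant as well, since

$$\begin{aligned}
2(3i+j)+6(3j-i)+9(-2j)-2j&=0,\\
2(3i+j)^2+2(3j-i)^2+2(2j)^2-5(2i)^2-7(2j)^2&=0.
\end{aligned}$$

The third term contributes at least $-\varepsilon\delta(V)$, with equality if all batches have odd size. Now $|R|=2(m-j)+3$, $|L|=m+2+j-i$ and $|K_{ijk}|=i+j$. Hence $\mathcal Q_{ijk}$ is optimal whenever $i+j$ is odd. This gives $m^3/2$ distinct cliques $K_{ijk}$, each belonging to an optimal partition.

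*The unqueried clique.* Suppose that an algorithm makes fewer than $m^3/2-n$ calls on $f$. Its output has at most $n$ batches, so one of these cliques is neither queried nor output. Lower the cost of that clique slightly. The function is still value-polymatroidal, and the algorithm returns the same partition at the same cost. But the optimum has decreased, so the algorithm fails. □

## 5 Conclusion

For interval graphs and value-polymatroidal costs, a single use of (2) justifies the recursion of [7], and among deterministic algorithms its number of oracle calls is optimal up to a constant factor. The lower bound relies on the oracle model and on very small changes of cost. It does not exclude faster algorithms for explicitly given functions, such as the maximum weight in a batch.
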